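# Minimax Limits of Language-Induced Priors in Gaussian Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-induced prior turns a text about a target domain into a guess about which source domains are relevant. Chen, Zhou and Al Kontar (2026) show that an accurate prior gives the oracle error when irrelevant sources are well separated. We ask how much any method can gain from a description of $B$ bits. We use their Gaussian model with dimension $d\ge2$, a fixed probability of relevance, $K$ sources of $N$ samples each, and $N_0\le N$ target samples, where $K\gtrsim\log(2N/N_0)$. When relevant sources share the target mean, we determine the minimax error down to the oracle level, up to constant factors in the error and in $B$. For $B\le d$ it contains a term that decays only as $B^{-1/2}$, with explicit logarithmic factors. When $K$ and $N/N_0$ are polynomial in $d$ and $K\ge d^{1+\Omega(1)}$, the oracle rate needs $\Theta(d\log d)$ bits, and we find the leading constant. In that regime the requirement drops to $O(\log d)$ bits as the separation passes $d^{1/4}$ standard errors, up to logarithmic factors.

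## 1 Introduction

A newly deployed system has few observations of its own, while its predecessors have left many. Some of these source domains behave like the new target domain and others do not. Chen, Zhou and Al Kontar (2026), cited below as CZA, use language to tell them apart. An expert describes the target, and a large language model (LLM) compares the description with the raw source data. Its answers are fitted to a Language-Induced Prior (LIP) on source relevance, which guides an Expectation-Maximization (EM) algorithm.

For Gaussian means, CZA prove that this procedure nearly matches the mean squared error (MSE) of an oracle that knows the relevant sources. They assume that the LIP is accurate, that relevant sources have exactly the target mean, and that irrelevant sources are far from it. This leaves open how much a text must say, and whether a better text could replace the last two assumptions.

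Both questions can be studied without a model of language. Whatever the procedure learns about the target beyond the data passes through the description. We therefore give the description a budget of $B$ bits and allow the best possible writer, reader and estimator. One might expect about $\log K$ bits to suffice, since they can name a relevant source. However, naming one source does not say which others to pool with it.

Under Assumption 2.1, and with a fixed probability of relevance, we prove the following.

- **A lower bound for every LIP.** Theorem 4.1 covers every LLM, prompt and downstream algorithm. It rests on one population of sources that hides a displacement of the target in all directions of a subspace at once.
- **A matching scheme.** Theorem 4.2 attains the bound down to the oracle level, up to constants in the error and in $B$, when relevant sources share the target mean. With a small spread among them, one term has a logarithmic gap.
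- **The length needed for the oracle rate.** Corollary 4.3 gives the number of bits to within $O(d\log\log d)$ when $K\ge d$ and both $K$ and $N/N_0$ are polynomial in $d$. This result includes the spread.
- **The role of separation.** The assumptions of CZA place irrelevant sources at least of order $\sqrt d$ standard errors from the target. Theorem 4.4 shows that, without spread, the threshold is $d^{1/4}$ up to logarithmic factors.

### 1.1 Related Work

**Adaptation to Unknown Sources.** Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show that data alone cannot in general match an oracle that knows the quality of each source. We measure the side information that closes this gap. Pooling after pairwise tests at distance about $d^{1/4}$, as in Theorem 4.4(ii), is an idea of Marienwald, Fermanian and Blanchard (2021).

**Mean-Shift Contamination.** Without text or spread, our sources follow the mean-shift contamination model. With a fixed majority of inliers, the squared error in one dimension is of order $1/\log K$ (Kotekal and Gao, 2025). Diakonikolas, Iakovidis, Kane and Pittas (2025) give an efficient multivariate estimator, and theirs is the closest technical work. They repeatedly use a reweighted second moment of bounded trace to reduce the dimension, reaching dimension $O(\epsilon^{-4})$ at error $\epsilon$ with polynomially many samples. We borrow this strategy, which already suggests the exponent $1/2$ in our upper bound. We sharpen the weight with Chebyshev polynomials of an exponential, a device used in one dimension by Carpentier et al. (2021). The matching lower bound builds on moment matching by duality (Lepski, Nemirovski and Spokoiny, 1999). These papers do not consider descriptions.

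**Lists and Side Information.** A description can select from a list, which connects our problem to list-decodable estimation (Charikar, Steinhardt and Valiant, 2017). For arbitrary outliers, a fixed inlier fraction and sufficiently many samples, Chen, Compton, Kane and Li (2025) show that $2^B$ candidates give squared error of order $1/B$. We track the number of sources, and our lower bound exceeds $1/B$ when $\log^3K\ll B\le d$. Encoding for a reader who holds other data is the problem of Wyner and Ziv (1976). Our hash follows Raginsky and Lazebnik (2009).

## 2 Setting

**Problem Formulation.** The target has an unknown mean $\theta_0\in\mathbb R^d$. Following the hierarchical model of CZA, the source means $\theta_1,\dots,\theta_K$ are independent draws from
$$\mu=\alpha\,\mathcal N(\theta_0,\tau^2I)+(1-\alpha)\,\phi_{\rm null}.$$
The probability of relevance $\alpha\in(0,1)$ is fixed, and $\phi_{\rm null}$ is arbitrary and unknown. We call a law $\mu$ *compatible* with $\theta$ if $\mu\ge\alpha\mathcal N(\theta,\tau^2I)$. Source $k$ has $N$ samples from $\mathcal N(\theta_k,\sigma^2I)$, and the target has $N_0$ samples from $\mathcal N(\theta_0,\sigma^2I)$. The values $\alpha,\sigma,\tau$ are known.

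We choose units in which $\sigma^2/N=1$ and put $\Lambda=N/N_0$. The sample means
$$X_k\sim\mathcal N(\theta_k,I),\qquad X_0\sim\mathcal N(\theta_0,\Lambda I)$$
are sufficient. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences.

**Assumption 2.1 (Cold start).** We have $d\ge2$, $\Lambda\ge1$, $\tau\le1$ and $K\ge C_0\log(2\Lambda)$, where $C_0=C_0(\alpha)$ is sufficiently large.

This assumption is in force everywhere. We call $d/K$ the *oracle rate*, since it is the order of the MSE obtained by pooling about $\alpha K$ relevant sources.

**Descriptions.** A $B$-bit scheme has a shared random seed $\omega$, a description $h(\theta_0,\omega)$ taking at most $2^B$ values, and an estimator $\hat\theta$ that sees $h$, $\omega$ and all the data. Define
$$\mathrm{MSE}^*(B)=\inf_{\text{schemes}}\ \sup_{\theta_0,\phi_{\rm null}}\mathbb E\|\hat\theta-\theta_0\|^2 .$$
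The procedure of CZA is such a scheme. Its LLM is a fixed randomized function, and its queries, prior and EM iterates are all computed from $h$ and the data. Their theorem takes the prior as given, whereas here it must be obtained from the description.

**The Rate Function.** For $1\le j\le d$, let $n_j=\log(e+K/j^2)$ and
$$\psi(j)=\frac1{j\,n_j}+\frac1{\sqrt j\,n_j^{3/2}},\qquad \varepsilon(j)=\psi(j)+\sqrt{\frac dK},\qquad \bar\varepsilon(j)=\varepsilon(j)+\tau^2\log\frac{2d}j .$$
For $j\le j'$ we have $n_{j'}\le n_j\le n_{j'}+2\log(j'/j)$. Consequently,
$$c\,\psi(j')\le\psi(j)\le\frac{j'}j\psi(j'),\qquad \bar\varepsilon(j)\le C\frac{j'}j\bar\varepsilon(j').\tag{1}$$

## 3 Methodology

The upper bound turns the sources into a list and lets the description select and refine one entry. The lower bound constructs many targets that the sources cannot distinguish. All proofs are in Appendix A.

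### 3.1 From Sources to a List

We start with a standard coarse list.

**Proposition 3.1.** From $\lfloor K/3\rfloor$ sources one can compute at most $C$ points such that, with probability at least $1-Ce^{-cK}$, one is within $R_0=C\sqrt{1+d/K}$ of $\theta_0$. If $\alpha>1/2$, one point suffices.

A longer list is more accurate.

**Proposition 3.2.** Let $d\le K$ and $1\le b\le d$. Suppose a point within $R$ of $\theta_0$ is known, where $R\ge1$ depends only on $\alpha$. From $\lfloor K/3\rfloor$ sources one can compute at most $e^{Cb}$ points such that, with probability at least $1-1/K$, one is within squared distance $C\bar\varepsilon(b)$ of $\theta_0$. If $\alpha>1/2$ and $b=1$, one point suffices.

To see where $\psi$ comes from, take $\tau=0$. In dimension $j$, the data allow us to downweight source means beyond squared distance about $j\psi(j)$ from a chosen center. The reweighted second moment then has trace of that order, so most of its eigenvalues are $O(\psi(j))$. The target is located in those directions, and we repeat in the remaining ones.

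### 3.2 From the List to an Estimate

The writer does not know the list, so the description uses two codes that work for any list.

**Lemma 3.3.** Fix $\rho>0$.

(i) For $u,M\ge1$, there is a randomized description of $\theta_0$ with at most $C(u+\log M)$ bits and the following property. Given an independent list of at most $M$ points, one of them within $\rho$ of $\theta_0$, the reader selects a point within $2\rho$ with probability at least $1-e^{-u}$.

(ii) For every integer $B_2\ge0$, there is a $B_2$-bit description that turns any point within $\rho$ of $\theta_0$ into a point within $9\cdot2^{-B_2/d}\rho$.

### 3.3 Hiding the Target

One bit resolves any ambiguity between two targets. To withstand $B$ bits we need a whole ball of targets, of dimension about $B$, whose source data look alike. Let $\varphi$ denote the standard normal density.

**Proposition 3.4.** For $2\le j\le d$, there are probability measures $\mu_*$ and $\mu_\theta\ge\alpha\delta_\theta$ on $\mathbb R^j$, defined for all $\|\theta\|^2\le c\psi(j)$, such that
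$$\chi^2(\mu_\theta*\varphi\,\|\,\mu_**\varphi)\le Cj/K .$$

We cancel the low moments of the atom at $\theta$ by signed measures on lines through the origin. The lines are almost orthogonal to $\theta$, as typical directions are. One rotation-invariant background can therefore absorb the correction for every $\theta$.

## 4 Theoretical Results

We first allow arbitrary irrelevant sources (Sec. 4.1), and then require them to be separated from the target (Sec. 4.2). In both parts, $B\ge0$ is an integer and $b=\min\{B+1,d\}$.

### 4.1 Minimax error under a description of $B$ bits

**Theorem 4.1 (Lower bound).** Under Assumption 2.1,
$$\mathrm{MSE}^*(B)\ \ge\ c\,4^{-B/d}\left[\frac dK+\varepsilon(b)+\frac{\tau^2}{\log(e+K/d)}\right]+c\,\mathbf 1\{\alpha\le\tfrac12\}\,4^{-B}\Lambda .$$
The first summand remains a lower bound if the writer also sees all the data and all relevance labels.

**Theorem 4.2 (Upper bound).** Under Assumption 2.1,
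$$\mathrm{MSE}^*(B)\ \le\ C\frac dK+C\,2^{-cB/d}\left[\varepsilon(b)+\tau^2\log\frac{2d}b\right]+C\,\mathbf 1\{\alpha\le\tfrac12\}\,2^{-cB}\Lambda .$$

For $\tau=0$, the bounds show that a description has three uses before the oracle rate is reached.

1. **Choosing a cluster.** Without a relevant majority, the learner may follow the wrong group of sources. This error is $2^{-\Theta(B)}\Lambda$, so a short text removes it.
2. **Removing bias from nearby sources.** For $B\le d$, the remaining excess is of order $\psi(b)+\sqrt{d/K}$. The first part is of order $1/(b\log K)$ for $b\le\log K$, and $b^{-1/2}n_b^{-3/2}$ afterwards.
3. **Giving coordinates.** Beyond $d$ bits, each constant factor in the error costs $\Theta(d)$ further bits.

In the last two regimes, a writer who sees the sources gains only constant factors. This supports the decision of CZA to describe only the target. However, with many sources the oracle rate lies far into the third regime.

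**Corollary 4.3 (Length needed for the oracle rate).** Fix $A\ge1$ and let $d\to\infty$ with $d\le K\le d^A$, $1\le\Lambda\le d^A$ and $\tau\le1$. For every sufficiently large constant $C_1$, the least $B$ with $\mathrm{MSE}^*(B)\le C_1d/K$ is
$$\frac d2\log_2\left[\frac Kd\left(\tau^2+\frac1{\sqrt d}+\sqrt{\frac dK}\right)\right]+O(d\log\log d).$$

For example, if $\tau=0$ and $K\asymp d^\kappa$ with $\kappa>1$, this is asymptotic to $\frac14\max\{\kappa-1,2\kappa-3\}\,d\log_2d$.

### 4.2 How far the separation can be weakened

Let $\tau=0$. Write $\mathrm{MSE}^*_D(B)$ for the minimax error when $\mu$ gives no mass to $\{x:0<\|x-\theta_0\|<D\}$.

The finite sample theorem of CZA requires $D^2\ge2048d$. Indeed, an irrelevant source at distance $D$ forces their margin and Lipschitz constant to satisfy $\Delta^*\le D^2/(2\sigma^2)$ and $L_{\rm Lip}\ge D/\sigma^2$. They also assume $N\ge512\sigma^2L_{\rm Lip}^2d/(\Delta^*)^2$.

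**Theorem 4.4 (Separation threshold).** Let Assumption 2.1 hold, with $\tau=0$ and $d\ge4$, and put $L=\log(K\Lambda)$.

(i) If $D^2\le c\sqrt d/(\log K)^{3/2}$, then
$$\mathrm{MSE}^*_D(B)\ge c\,16^{-B/d}\,[\,d/K+\varepsilon(b)\,].$$

(ii) If $D^2\ge C(\sqrt{dL}+L)$ and $B\ge CL$, then
$$\mathrm{MSE}^*_D(B)\le C(d+L)/K .$$

In the setting of Corollary 4.3 with $K\ge d^{1+\Omega(1)}$, the oracle rate thus needs $\Theta(d\log d)$ bits in case (i), while $O(\log d)$ bits suffice in case (ii).

## 5 Discussion

A short description is effective at choosing among separated groups of sources. It is much less effective against many slightly wrong sources. In the polynomial regime above, the separation assumed by CZA can be lowered from $\sqrt d$ to about $d^{1/4}$, at the price of a constant factor in the MSE and a different estimator. Below that level, no prior obtained from $o(d\log d)$ bits guarantees the oracle rate.

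These are worst-case results for Gaussian means, and our estimators are not designed to be computationally efficient. We have not determined the dependence on $\alpha$. Logarithmic gaps remain in the $\tau^2$ term and in the location of the separation threshold.

## A Proofs

We use three classical facts.

- **(F1) Markov inequalities.** If a real polynomial $p$ of degree at most $n$ is bounded by $1$ on $[-1,1]$, then $|p'|\le n^2$ there, and its coefficient of $y^k$ has absolute value at most $n^k$ (Borwein and Erdélyi, 1995).
- **(F2) Median of means.** For $u\ge1$ and $m\ge Cu$, the mean of a variable with variance at most $v$ can be estimated from $m$ independent copies to within $C\sqrt{vu/m}$, with probability at least $1-e^{-u}$ (Lugosi and Mendelson, 2019).
- **(F3) Gaussian matrices.** Independent standard normal vectors $Z_1,\dots,Z_m$ in $\mathbb R^d$ satisfy $\sum_k Z_kZ_k^\top\preceq C(m+d)I$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5).

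### A.1 Proof of Proposition 3.1

We use the overlap argument of Diakonikolas, Kane and Stewart (2018). Fix $\gamma>0$ so that $\alpha'=\alpha-5\gamma$ is positive, and exceeds $1/2$ if $\alpha$ does. Put $J=\lfloor1/\alpha'\rfloor$, so that $J=1$ when $\alpha>1/2$.

Let $m=\lfloor K/3\rfloor$. Call $z$ *plausible* if some set $S_z$ of at least $\alpha'm$ indices satisfies
$$\sum_{k\in S_z}(X_k-z)(X_k-z)^\top\preceq C'(m+d)I .$$
For a suitable constant $C'$, Hoeffding's inequality and (F3) show that $\theta_0$ is plausible with probability at least $1-Ce^{-cK}$.

Put $\zeta=((J+1)\alpha'-1)/(J+1)^2>0$. If $|S_z\cap S_{z'}|\ge\zeta m$, projecting on $z-z'$ and summing over the intersection gives
$$\|z-z'\|^2\le\frac{4C'(m+d)}{\zeta m}\le R_0^2 .$$
Output a maximal set of plausible points at mutual distances greater than $R_0$. If it had $J+1$ points, their index sets would cover at least $(J+1)\alpha'm-\binom{J+1}2\zeta m>m$ indices, which is impossible. By maximality, every plausible point is within $R_0$ of the list. If there is no plausible point, output the origin. ∎

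### A.2 Proof of Proposition 3.2

For integers $j,q\ge1$, put $t_{j,q}=4(q^{-1}+\sqrt j\,q^{-3/2})$.

**Lemma A.1 (An estimable window).** For every $t\ge t_{j,q}$ there is a function $W_t:[0,\infty)\to[0,1]$ with
$$1-s/t\le W_t(s)\le t/s .\tag{2}$$
Moreover, for $z,v\in\mathbb R^j$ with $\|v\|\le1$, there is a statistic of $X\sim\mathcal N(x,I)$ that, for every $x$, has mean $W_t(\|x-z\|^2)\cos\langle x-z,v\rangle$ and second moment at most $e^{7q}$.

*Proof.* Let $U_{q-1}$ be the Chebyshev polynomial of the second kind, and set
$$p(y)=\frac{y\,U_{q-1}(\sqrt y)^2}{q^2},\qquad W_t(s)=p\big(e^{-s/(q^2t)}\big).$$
Then $p$ is a polynomial of degree $q$, with $p(1)=1$ and $0\le p\le1$ on $[0,1]$. The bound $U_{q-1}(\sqrt y)^2\le1/(1-y)$ gives the upper inequality in (2). Applying (F1) to $2p-1$ on $[0,1]$ gives $|p'|\le q^2$, and hence the lower inequality. By the Chebyshev recurrence, the absolute values of the coefficients of $p$ sum to at most $9^q$.

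Take $z=0$. Each monomial of $p$ contributes a multiple of $e^{-\beta\|x\|^2/2}\cos\langle x,v\rangle$, where $\beta\le2/(qt)$. Thus $\beta\le1/2$ and $j\beta^2\le q/4$. Completing the square shows that
$$(1-\beta)^{-j/2}\exp\left(\frac{\|v\|^2-\beta\|X\|^2}{2(1-\beta)}\right)\cos\frac{\langle X,v\rangle}{1-\beta}$$
is unbiased for this function. Its second moment is at most $e^2(1-\beta^2)^{-j/2}\le e^{2+q/4}$. The corresponding linear combination has second moment at most $81^qe^{2+q/4}\le e^{7q}$. ∎

**Lemma A.2 (One stage).** Let $\mu$ on $\mathbb R^j$ be compatible with $\theta$, where $\|\theta\|\le R$. Let $\ell\ge1$ and $\eta=e^{4q}\sqrt{(j+\ell)/m}$. From $m$ samples of $\mu*\varphi$ one can compute at most $J$ centers and a matrix $A\succeq0$ with
$$\operatorname{tr}A\le C(t_{j,q}+j\tau^2+j\eta),$$
such that, with probability at least $1-e^{-\ell}$, one center $z$ satisfies $(\theta-z)(\theta-z)^\top\preceq A$.

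*Proof.* Put $t=t_{j,q}+j\tau^2/\gamma$ and $t'=120t/\gamma$. Let $\mathcal Z$ be a $\sqrt{\gamma t}$-net of the ball of radius $R$, and let
$$\mathcal U=\{u\in j^{-1/2}\mathbb Z^j:\|u\|\le2\}.$$
By volume comparison we may take $|\mathcal Z|\le(Cq)^j$, and $|\mathcal U|\le C^j$. For $z\in\mathcal Z$ and $u\in\mathcal U$, define
$$G(z)=\int W_t(\|x-z\|^2)\,d\mu(x),$$
$$F(z,u)=\int W_{t'}(\|x-z\|^2)\Big(1-\cos\frac{\langle x-z,u\rangle}{4R}\Big)d\mu(x).$$

Let $\eta'=C\eta$ with $C$ large. If $\eta'>\gamma$, output the center $0$ and $A=R^2I$. Otherwise Lemma A.1, (F2) and a union bound give estimates $\hat G,\hat F$ that are all accurate to $\eta'$ with probability at least $1-e^{-\ell}$. We work on this event. Off it, if a step below is impossible or gives too many centers, output the center $0$ and $A=0$.

*Centers.* Call $z$ *heavy* if $\hat G(z)\ge\alpha-3\gamma$. The net point nearest to $\theta$ is heavy, since (2) gives
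$$G(z)\ge\alpha\big(1-(\gamma t+j\tau^2)/t\big)\ge\alpha-2\gamma .$$
Every heavy point has $G(z)\ge\alpha-4\gamma$. By (2), the ball of radius $\sqrt{t/\gamma}$ around it has $\mu$-mass at least $\alpha'$. Take as centers a maximal set of heavy points at mutual distances greater than $2\sqrt{t/\gamma}$. Their balls are disjoint, so there are at most $J$ centers. One of them, $z^*$, is within $3\sqrt{t/\gamma}$ of $\theta$.

*A lower bound on $F$.* Let $x\sim\mathcal N(\theta,\tau^2I)$. Since $\mathbb E\|x-z^*\|^2\le t'/12$, we have $W_{t'}(\|x-z^*\|^2)\ge1/2$ with probability at least $5/6$. The number $y_0=\langle\theta-z^*,u\rangle/(4R)$ has $|y_0|\le1$. The variable $y=\langle x-z^*,u\rangle/(4R)$ is normal with mean $y_0$ and standard deviation at most $1/2$. So $|y_0|\le|y|\le2$ with probability at least $1/3$. As $1-\cos y\ge y^2/3$ for $|y|\le2$, we obtain
$$F(z^*,u)\ge\alpha y_0^2/36=c\langle\theta-z^*,u\rangle^2.\tag{3}$$

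*Matrices.* For each center $z$, choose $M_z\succeq0$ with $\operatorname{tr}M_z\le t'$ and
$$\hat F(z,u)\le u^\top M_zu+\eta'\quad\text{for all }u\in\mathcal U .$$
Such a matrix exists, because $\int W_{t'}(\|x-z\|^2)(x-z)(x-z)^\top d\mu(x)$ qualifies by (2). Together with (3), this gives $c\langle\theta-z^*,u\rangle^2\le u^\top M_{z^*}u+2\eta'$ on $\mathcal U$.

Given a unit vector $w$, round its coordinates independently and without bias to adjacent points of $j^{-1/2}\mathbb Z$. The result lies in $\mathcal U$, has mean $w$, and has covariance at most $I/j$. Taking expectations gives
$$c\langle\theta-z^*,w\rangle^2\le w^\top M_{z^*}w+t'/j+2\eta' .$$
Therefore $A=c^{-1}\big(\sum_zM_z+(t'/j+2\eta')I\big)$ has the required properties. ∎

*Proof of Proposition 3.2.* Translate the known point to the origin. Put $j_0=d$ and $j_{i+1}=\lfloor j_i/2\rfloor$, and stop at the first index $i_*$ with $j_{i_*}\le\max\{b,8J\}$. Then $j_{i_*}\ge b/2$, and there are at most $C\log(2d/b)$ stages. Stage $i$ uses a fresh batch of size
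$$m_i=\left\lceil\frac K{48}\left(\sqrt{\frac{j_i}d}+\frac b{j_i}\right)\right\rceil .$$
These sizes sum to at most $K/6+i_*+1\le\lfloor K/3\rfloor$. Set
$$x_i=m_i/j_i^2,\qquad q_i=\lceil\tfrac1{16}\log(e+x_i)\rceil,\qquad \ell=2\log K .$$

*The recursion.* Start with $V_0=\mathbb R^d$, and let $P_i$ be the projection on $V_i$. Apply Lemma A.2 to batch $i$ projected on $V_i$, obtaining centers and a matrix $A_i$. Since $V_i$ depends only on earlier batches, all stages succeed with probability at least $1-1/K$.

For $i<i_*$, choose $V_{i+1}\subset V_i$ of dimension $j_{i+1}$ that contains the centers and the top $j_{i+1}-J\ge j_i/4$ eigenvectors of $A_i$. Every unit $w\in V_i$ orthogonal to $V_{i+1}$ satisfies $\langle\theta_0,w\rangle^2\le w^\top A_iw\le4\operatorname{tr}A_i/j_i$. Hence
$$\|\theta_0-P_{i_*}\theta_0\|^2\le4\sum_{i<i_*}\operatorname{tr}A_i/j_i .\tag{4}$$

*The sum of traces.* The value of $\eta$ at stage $i$ satisfies $\eta_i\le C(e+x_i)^{1/4}\sqrt{(j_i+\ell)/m_i}$. There are three cases.

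- If $j_i\ge\ell$ and $x_i\le1$, then $\eta_i\le C\sqrt{j_i/m_i}$.
- If $j_i\ge\ell$ and $x_i>1$, then $\eta_i\le Cj_i^{-1/2}x_i^{-1/4}\le Cj_i^{-1/2}q_i^{-3/2}$.
- If $j_i<\ell$, then $m_i\ge\sqrt K/48$ gives $\eta_i\le C\sqrt\ell\,m_i^{-1/4}\le C\ell^{-2}\le C/(j_iq_i)$.

In every case,
$$\operatorname{tr}A_i/j_i\le C\big(t_{j_i,q_i}/j_i+\sqrt{j_i/m_i}+\tau^2\big).$$
The middle term is at most $C\sqrt{d/K}\,(j_i/d)^{1/4}$, which sums to at most $C\sqrt{d/K}$.

For the first term, put $s_i=2j_i/b\ge2^{i_*-i}$. Since $K/b^2\le6s_i^3x_i$, we have $n_b\le Cq_i(1+\log s_i)$. Therefore
$$t_{j_i,q_i}/j_i\le C\psi(b)\,s_i^{-1/2}(1+\log s_i)^{3/2}\le C\psi(b)\,s_i^{-1/4}.$$
Summing over the stages gives
$$\sum_{i\le i_*}\operatorname{tr}A_i/j_i\le C\bar\varepsilon(b)=:\rho^2.\tag{5}$$

*The list.* Write $j=j_{i_*}$ and $A=A_{i_*}$, and let $\mathbb B$ be the unit ball of $V_{i_*}$. For one final center $z$, we have $P_{i_*}\theta_0\in z+A^{1/2}\mathbb B$. Comparing support functions gives
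$$A^{1/2}\mathbb B+\rho\mathbb B\subset\sqrt2\,(A+\rho^2I)^{1/2}\mathbb B .$$
By volume comparison, $A^{1/2}\mathbb B$ has a $2\rho$-net of size at most $2^{j/2}\det(I+A/\rho^2)^{1/2}$. This is at most $2^j$, because $\operatorname{tr}A\le j\rho^2$. Translating the net to each center gives at most $J2^j\le e^{Cb}$ points, and (4) and (5) give the stated accuracy.

If $\alpha>1/2$ and $b=1$, there is one center and $j\le8$. That center is within squared distance $\operatorname{tr}A\le8\rho^2$ of $P_{i_*}\theta_0$. ∎

### A.3 Proof of Lemma 3.3

(i) The seed contains independent $g_i\sim\mathcal N(0,I)$ and uniform phases $\xi_i\in[0,2\pi]$. Using further independent randomness, the writer sends $m$ signs $H_i$ with conditional means $\cos(\langle g_i,\theta_0\rangle/\rho+\xi_i)$. For any $z$,
$$\mathbb E\big[H_i\cos(\langle g_i,z\rangle/\rho+\xi_i)\big]=\tfrac12e^{-\|z-\theta_0\|^2/(2\rho^2)} .$$
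This exceeds $0.3$ within distance $\rho$ and is below $0.07$ beyond distance $2\rho$. The reader selects the list entry with the largest empirical average. By Hoeffding's inequality, all averages are accurate to $0.1$ except with probability $2Me^{-m/200}$. Take $m=\lceil200(u+\log2M)\rceil$.

(ii) Put $\delta=9\cdot2^{-B_2/d}\rho$. If $\delta\ge\rho$, keep the given point. Otherwise take a maximal $\delta$-separated subset of $\mathbb R^d$. Each member has at most $(1+8\rho/\delta)^d\le2^{B_2}$ members within $4\rho$, counting itself. Greedy coloring with $2^{B_2}$ colors therefore gives distinct colors to distinct members within $4\rho$ of each other. The writer sends the color of the member nearest to $\theta_0$. That member is within $\delta$ of $\theta_0$, and it is the only one of its color within $2\rho$ of the given point. ∎

### A.4 Proof of Proposition 3.4

For a compactly supported signed measure $\Delta$, write $m_l(\Delta)=\int x^{\otimes l}d\Delta$ and
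$$\|\Delta\|_*^2=\int\frac{(\Delta*\varphi)^2}{\varphi}=\iint e^{\langle x,x'\rangle}d\Delta(x)\,d\Delta(x')=\sum_{l\ge0}\frac{\|m_l(\Delta)\|^2}{l!}.$$
Let $\mathsf D\Delta$ be the image of $\Delta$ under $x\mapsto4x$. If the moments of $\Delta$ vanish up to order $n$, then
$$\|\Delta\|_*\le4^{-n}\|\mathsf D\Delta\|_* .\tag{6}$$

Set $n=\lceil n_j\rceil$ and
$$\varrho^2=\tfrac1{128}\max\{n/j,\sqrt{n/j}\},\qquad r=c_1\varrho/n,\tag{7}$$
where $c_1\le1$ is a small constant. Then $r\le1$ and $r^2\asymp\psi(j)$.

A coordinate of a uniform unit vector in $\mathbb R^p$ has moment generating function at most $e^{s^2/(2p)}$. Thus, if $Y,Y'$ are independent and uniform on the sphere of radius $\sqrt j$ in a space of dimension $p\ge j/2$, then
$$\mathbb Ee^{y^2\langle Y,Y'\rangle}\le e^{\min\{jy^2,\,jy^4\}}\le e^{n/2}\qquad\text{for }|y|\le8\varrho .\tag{8}$$

*Step 1: measures on a line.* By (F1) and the Hahn–Banach and Riesz theorems, for $2\le k\le n$ there is a signed measure $\kappa_k$ on $[-\varrho,\varrho]$ with
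$$\int y^l\,d\kappa_k(y)=\mathbf 1\{l=k\}\quad(0\le l\le n),\qquad \|\kappa_k\|_{\rm TV}\le(n/\varrho)^k .$$

*Step 2: random lines.* Write $\theta=\|\theta\|v$ with $\|v\|=1$. Independently, let $T$ be uniform on $[-1,1]$, $S$ uniform on $[1,2]$, and $Y$ uniform on the sphere of radius $\sqrt j$ in $v^\perp$. Put $U=S(Tv+Y)$. Let $U_0$ be rotation-invariant, with $\|U_0\|/\sqrt j$ uniform on $[1,3]$. We claim that, for every $v$,
$$\operatorname{law}(U)\le C\operatorname{law}(U_0).\tag{9}$$

The variable $\langle U,v\rangle/\|U\|=T/\sqrt{j+T^2}$ has density at most $\sqrt j$ and is supported on $\{s:s^2\le1/(j+1)\}$. The corresponding density for $U_0$ is at least $c\sqrt j\,(1-s^2)^{(j-3)/2}$, which is of order at least $\sqrt j$ there. Given this coordinate, the rest of the direction is uniform under both laws. Given the direction, $\|U\|/\sqrt j$ is uniform on a subinterval of $[1,3]$ of length at least one. This proves (9).

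*Step 3: prescribing one moment.* Let $g_k$ be the Legendre polynomial of degree $k$, scaled so that $\mathbb E[g_k(T)T^i]=\mathbf 1\{i=k\}$ for $i\le k$. The usual Legendre polynomial is bounded by one on $[-1,1]$, has mean square $1/(2k+1)$, and has leading coefficient at most $2^k$. Hence $|g_k|\le6^k$ there. Define a signed measure $\Gamma_k$ by
$$\int f\,d\Gamma_k=\int\mathbb E\big[S^{-k}g_k(T)f(yU)\big]\,d\kappa_k(y).$$
Independence gives $\mathbb E[g_k(T)(Tv+Y)^{\otimes k}]=v^{\otimes k}$. Therefore
$$m_l(\Gamma_k)=\mathbf 1\{l=k\}\,v^{\otimes k}\qquad(0\le l\le n).$$

*Step 4: the laws.* Let $a=(1-\alpha)/2$. For $\|\theta\|\le r$, put
$$\Delta_\theta=\alpha\delta_\theta+a\,\delta_{-\alpha\theta/a}-(\alpha+a)\delta_0 .$$
Its moments of orders zero and one vanish. For $k\ge2$, we have $m_k(\Delta_\theta)=a_k\theta^{\otimes k}$ with $|a_k|\le a^{-k}$. Thus
$$\Gamma_\theta=\sum_{k=2}^na_k\|\theta\|^k\Gamma_k$$
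has the same moments as $\Delta_\theta$ up to order $n$. By (9),
$$|\Gamma_\theta|\le\nu:=C\sum_{k=2}^n(6r/a)^k\int\operatorname{law}(yU_0)\,d|\kappa_k|(y).$$
The measure $\nu$ does not depend on $\theta$. Its mass is at most $C\sum_{k\ge2}(6c_1/a)^k\le a$ when $c_1$ is small. Define
$$\mu_*=\nu+(1-\nu(\mathbb R^j))\delta_0,\qquad \mu_\theta=\mu_*+\Delta_\theta-\Gamma_\theta .$$
Since $1-\nu(\mathbb R^j)\ge\alpha+a\ge1/2$, these are probability measures with $\mu_*\ge\frac12\delta_0$ and $\mu_\theta\ge\alpha\delta_\theta$.

*Step 5: the divergence.* The moment series gives $\|\mathsf D\Delta_\theta\|_*\le Cr^2\le C\varrho^2$. The measure $\mathsf D\Gamma_k$ is a signed mixture, of total weight at most $(n/\varrho)^k$, of the measures
$$\Phi_y=\mathbb E\big[g_k(T)\delta_{y(Tv+Y)}\big],\qquad|y|\le8\varrho .$$
With primes denoting independent copies,
$$\|\Phi_y\|_*^2=\mathbb E\big[g_k(T)g_k(T')e^{y^2TT'}\big]\ \mathbb Ee^{y^2\langle Y,Y'\rangle}\le36^ky^4e^{y^2}e^{n/2}.$$
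Here we used (8) and $\mathbb Eg_k(T)=\mathbb E[g_k(T)T]=0$. As $y^2\le n/2$, summing over $k$ gives $\|\mathsf D\Gamma_\theta\|_*\le C\varrho^2e^{n/2}$. By (6) and $\varrho^4\le n^2/j$,
$$\chi^2(\mu_\theta*\varphi\,\|\,\mu_**\varphi)\le2\|\Delta_\theta-\Gamma_\theta\|_*^2\le\frac{Cn^2}j\Big(\frac e{16}\Big)^n\le\frac{Ce^{-n}}j .$$
Finally, $e^{-n}\le j^2/K$. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.3.** Regard $\mathbb R^j$ as a subspace of $\mathbb R^d$, and let $r^2\le j$. Suppose each $\theta\in\mathbb R^j$ with $\|\theta\|\le r$ has a compatible law $\mu_\theta$, measurable in $\theta$, with $\mathrm{KL}(\mu_\theta*\varphi\,\|\,Q)\le Cj/K$ for one fixed $Q$. Then every $B$-bit scheme has MSE at least $cr^24^{-B/j}$ on this family, whatever the writer sees.

*Proof.* Let $\theta$ be uniform on $[-r/\sqrt j,r/\sqrt j]^j$. Its mutual information with the data is at most $Cj+r^2/(2\Lambda)\le Cj$. The seed is independent, and the description adds at most $B\log2$. The conditional differential entropy of $\theta$ is thus at least $j\log(2r/\sqrt j)-Cj-B\log2$. Since a Gaussian maximizes entropy for a given second moment, it is also at most $\frac j2\log(2\pi e\,\mathbb E\|\hat\theta-\theta\|^2/j)$. Rearranging proves the claim. ∎

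We apply the lemma to four families. The first three are written for $\tau=0$. For $\tau>0$, convolve them with $\mathcal N(0,\tau^2I)$, which cannot increase a divergence.

*The term $d/K$.* Take $j=d$, $\mu_\theta=\delta_\theta$, $Q=\varphi$ and $r^2=d/K$.

*The term $\sqrt{d/K}$.* We may assume $d\le K$, since otherwise the previous term is larger. Take $j=d$ and
$$\mu_\theta=\alpha\delta_\theta+(1-\alpha)\delta_{-\alpha\theta/(1-\alpha)},\qquad\mu_*=\delta_0 .$$
The mean of $\mu_\theta$ is zero, so $\chi^2(\mu_\theta*\varphi\,\|\,\varphi)=\|\mu_\theta-\delta_0\|_*^2\le C\|\theta\|^4$ for $\|\theta\|\le1$. Take $r^2=\sqrt{d/K}$.

*The term $\psi(b)$.* Use Proposition 3.4 with $j=\max\{b,2\}$. Then $\psi(j)\ge\psi(b)/2$ and $4^{-B/j}\ge\frac14\,4^{-B/d}$.

*The term in $\tau^2$.* We alter a Gaussian in one hidden direction, in the manner of Diakonikolas, Kane and Stewart (2017). Let $j=d$, $\tau>0$ and $\delta=\|\theta\|/\tau\le1$. Under $\mu_*=\mathcal N(0,\tau^2I)$, the likelihood ratio of $\mathcal N(\theta,\tau^2I)$ is $\lambda=e^{\delta g-\delta^2/2}$, with $g$ standard normal. Put $f=(\sqrt\alpha\,\lambda-1)_+$. By Cauchy–Schwarz,
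$$\mathbb Ef^2\le(\mathbb E\lambda^4)^{1/2}\,\mathbb P\big(\delta g>\tfrac12\log(1/\alpha)\big)^{1/2}\le Ce^{-c/\delta^2}.$$
Let $\mu_\theta$ have density $(1+f)/(1+\mathbb Ef)$ with respect to $\mu_*$. For small $\delta$ we have $1+\mathbb Ef\le\alpha^{-1/2}$, so $\mu_\theta$ is compatible with $\theta$. Moreover, $\chi^2(\mu_\theta\|\mu_*)\le\mathbb Ef^2\le Cd/K$ when $\delta^2\le c/\log(e+K/d)$. Take $r^2=c\tau^2/\log(e+K/d)$.

*The term $4^{-B}\Lambda$.* Let $\alpha\le1/2$. From a planar grid, choose $M=2^{B+1}$ points whose mutual squared distances lie in $[c\Lambda/M,\Lambda]$. Draw a uniform pair $\{z,z'\}$ of them, let $\theta_0$ be uniform on the pair, and set
$$\mu=\tfrac12\mathcal N(z,\tau^2I)+\tfrac12\mathcal N(z',\tau^2I).$$
For each seed, at least $M-2^B=M/2$ pairs receive equal descriptions. The chosen pair is one of these with probability at least $1/M$. On that event, only the target sample distinguishes $z$ from $z'$, and its divergence is at most $1/2$. Le Cam's two-point bound gives conditional risk at least $c\Lambda/M$. The total risk is at least $c\Lambda/M^2$.

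The largest of the five bounds is at least their average. ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.3

Put $E=\Lambda$ if $\alpha\le1/2$, and $E=\bar\varepsilon(1)$ otherwise. For integers $B_1\ge1$ and $B_2\ge0$, we construct a scheme with at most $C_2B_1+B_2$ bits, where $C_2=C_2(\alpha)\ge1$, and
$$\mathrm{MSE}\le C\Big[\frac dK+4^{-B_2/d}\,\bar\varepsilon(\min\{B_1,d\})+e^{-B_1/4}E\Big].\tag{10}$$
Split the sources into three batches. We repeatedly use the fact that projection on a ball containing $\theta_0$ does not increase the error, and leaves an error no larger than the diameter.

*Step 1: a coarse center.* Apply Proposition 3.1 to the first batch, and suppose for now that it succeeds. Put $R=2R_0$. If $\alpha>1/2$, let $\hat z$ be the only point.

Otherwise let $z_T$ be the entry nearest to $X_0$. Let $z_H$ be the entry selected by Lemma 3.3(i), with $\rho=R_0$ and $u=B_1$. Set $\hat z=z_H$ if $\|z_H-z_T\|\le5R_0+4\sqrt{\Lambda B_1}$, and $\hat z=z_T$ otherwise.

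Let $\xi$ be the largest value of $|\langle X_0-\theta_0,w\rangle|/\sqrt\Lambda$ over unit vectors $w$ along differences of entries, or zero if there is only one entry. Given the list, $\xi$ is a maximum of at most $J^2$ absolute standard normals. Comparing $z_T$ with the entry nearest to $\theta_0$ gives
$$\|z_T-\theta_0\|\le3R_0+2\sqrt\Lambda\,\xi .\tag{11}$$
If the hash succeeds and $\xi\le2\sqrt{B_1}$, then $\hat z=z_H$ and $\|\hat z-\theta_0\|\le R$. This fails with probability at most $Ce^{-B_1}$. In all cases, $\|\hat z-\theta_0\|\le8R_0+4\sqrt{\Lambda B_1}+2\sqrt\Lambda\,\xi$, and Step 2 moves the estimate by at most $R$. By Cauchy–Schwarz, the failure contributes at most
$$Ce^{-B_1/2}(R_0^2+\Lambda B_1)\le C(d/K+e^{-B_1/4}\Lambda).$$

*Step 2: refinement.* If $d>K$, skip this step, since $R^2\le Cd/K$. Otherwise $R$ is bounded by a constant. Apply Proposition 3.2 to the second batch, centered at $\hat z$, with parameter $\min\{B_1,d\}$. Select an entry with an independent hash with $u=B_1$, and refine it with Lemma 3.3(ii). On success, the squared error is bounded by the middle term of (10).

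If $\alpha>1/2$, also apply Proposition 3.2 with parameter $1$ to the third batch. Project the estimate on the ball of squared radius $C\bar\varepsilon(1)$ around the resulting point. For either range of $\alpha$, then project on the ball of radius $R$ around $\hat z$. Failures of Proposition 3.2 now contribute at most $C/K$. Failure of the second hash contributes at most $Ce^{-B_1}E$.

*Step 3: rare events.* Project on the ball of radius $C\sqrt{\Lambda(d+K)}$ around $X_0$. This ball contains $\theta_0$ except with probability $e^{-K}$. By Cauchy–Schwarz, any event of probability $p$ now contributes at most
$$C\Lambda(d+K)\sqrt p\tag{12}$$
to the MSE. The event that this ball misses $\theta_0$ or that Proposition 3.1 fails has $p\le Ce^{-cK}$. Its contribution is at most $Cd/K$ by Assumption 2.1. This proves (10).

With no description, use $z_T$ if $\alpha\le1/2$. If $\alpha>1/2$, use $\hat z$ when $d>K$, and otherwise the point from the third batch projected on the ball around $\hat z$. After Step 3, the same estimates and (11) give $\mathrm{MSE}\le C(d/K+E)$.

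*Proof of Theorem 4.2.* If $B<2C_2$, use no description and apply (1). Otherwise take $B_1=\lfloor B/(2C_2)\rfloor$ and $B_2=\lfloor B/2\rfloor$ in (10). By (1),
$$\bar\varepsilon(\min\{B_1,d\})\le C\bar\varepsilon(b),\qquad e^{-B_1/4}\bar\varepsilon(1)\le C2^{-cB}\bar\varepsilon(b).$$
Substitution gives the theorem. ∎

*Proof of Corollary 4.3.* Put $V=\tau^2+d^{-1/2}+\sqrt{d/K}$. Theorem 4.1 and (1) give
$$\mathrm{MSE}^*(B)\ge c\,4^{-B/d}\,V/(\log K)^{3/2},$$
which yields the lower estimate on $B$. For the upper estimate, take $B_1=d$ and $B_2=\lceil\frac d2\log_2(KV/d)\rceil$ in (10). We have $\bar\varepsilon(d)\le CV$, and $e^{-d/4}E\le d/K$ for large $d$. ∎

### A.7 Proof of Theorem 4.4

(i) We use half of the coordinates to push the irrelevant sources away without making them detectable. Put $d_1=\lceil d/2\rceil$, $d_2=\lfloor d/2\rfloor$ and $n=\lceil\log K\rceil$. Define $\varrho$ by (7) with this $n$ and $j=d_2$. Let
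$$\delta=(1-\sqrt\alpha)/4,\qquad \mathcal I=\{y:\delta\varrho/n\le|y|\le\varrho\}.$$

Let $p$ have degree at most $n$, and let $M$ be the maximum of $|p|$ on $[-\varrho,\varrho]$. By (F1), $|p(y)-p(0)|\le2\delta M$ for $|y|\le\delta\varrho/n$. Hence $M\le\max_{\mathcal I}|p|+4\delta M$, and so $|p(0)|\le\alpha^{-1/2}\max_{\mathcal I}|p|$. By duality, a signed measure $\kappa$ on $\mathcal I$, of total variation at most $\alpha^{-1/2}$, represents evaluation at zero on these polynomials. In particular,
$$w:=\kappa_+(\mathcal I)=1+\kappa_-(\mathcal I)\le\alpha^{-1/2}.$$

Let $Y$ be uniform on the sphere of radius $\sqrt{d_2}$ in $\mathbb R^{d_2}$. Let $\lambda_0$ and $\lambda_1$ be the laws of $yY$ when an independent $y$ has law $(\delta_0+\kappa_-)/w$ and $\kappa_+/w$, respectively. Then $\lambda_0\ge\sqrt\alpha\,\delta_0$. Apart from the atom of $\lambda_0$ at zero, both laws are supported where $\|x\|^2\ge c\sqrt d/n^{3/2}\ge D^2$. Their moments agree up to order $n$, so (6) and (8) give
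$$\|\lambda_1-\lambda_0\|_*\le2\cdot4^{-n}e^{n/4}\le2/K .$$

Take the second or third family of Appendix A.5 in $\mathbb R^{d_1}$, with $\sqrt\alpha$ in place of $\alpha$, and define
$$\tilde\mu_\theta=\sqrt\alpha\,\delta_\theta\otimes\lambda_0+(\mu_\theta-\sqrt\alpha\,\delta_\theta)\otimes\lambda_1 .$$
This law has mass at least $\alpha$ at $(\theta,0)$, and all its other mass is at distance at least $D$. Moreover,
$$\tilde\mu_\theta-\mu_*\otimes\lambda_0=(\mu_\theta-\mu_*)\otimes\lambda_0+(\mu_\theta-\sqrt\alpha\,\delta_\theta)\otimes(\lambda_1-\lambda_0).$$
Write $\chi^2\le Cj/K$ for the original divergence. After convolution with $\varphi$, the new divergence from $\mu_*\otimes\lambda_0$ is at most
$$2\chi^2+2(1+\chi^2)\,\alpha^{-1/2}\|\lambda_1-\lambda_0\|_*^2\le Cj/K .$$
Lemma A.3, (1) and $4^{-B/d_1}\ge16^{-B/d}$ give the term $\varepsilon(b)$. The family $\mu_\theta=\delta_\theta$ already meets the separation condition and gives $d/K$.

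(ii) For each source $i$, let $z_i$ be the average of those $X_k$, $1\le k\le K$, for which
$$\|X_k-X_i\|^2\le2d+C'(\sqrt{dL}+L).$$
Condition on the source means, and let $\mathcal R=\{k:\theta_k=\theta_0\}$. For $i\in\mathcal R$ and $k\ne i$, put $s=\|\theta_k-\theta_0\|$. Gaussian and chi-square tail bounds give
$$\big|\,\|X_k-X_i\|^2-2d-s^2\,\big|\le C(\sqrt{dL}+L+s\sqrt L)$$
except with probability $Ce^{-12L}$. Choose $C'$ large, and then take the constant in the condition on $D$ larger still. A union bound shows that, except with probability $C(K\Lambda)^{-10}$, every $z_i$ with $i\in\mathcal R$ is the average over exactly $\mathcal R$.

Except with probability $e^{-cK}+e^{-10L}$, we also have $|\mathcal R|\ge\alpha K/2$, and this average is within squared distance $\rho^2=C(d+L)/K$ of $\theta_0$. Apply Lemma 3.3(i) to the $K$ candidates with $u=10L$, which uses at most $CL$ bits. Then apply Step 3 of Appendix A.6. On success the squared error is at most $4\rho^2$. The total failure probability is at most $C(K\Lambda)^{-10}+Ce^{-cK}$, so by (12) and Assumption 2.1 the failures contribute at most $Cd/K$. ∎
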